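# No Need for a Crystal Ball: Sharp Variance Guarantees for Sequential Covariate Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing recorded covariates in a randomized experiment can inflate the variance associated with attributes that were never recorded. The Gram–Schmidt Walk design controls both effects, but it needs all units in advance. Published sequential analogues lose logarithmic or constant factors. We show that no loss is necessary. For vectors of norm at most one arriving one at a time, there is a rule for drawing signs under which every partial sum has covariance at most the identity. This constant is optimal, and the best previous constant we know of is nine. More generally, the Gram–Schmidt covariance bound holds sequentially, at every sample size, with arbitrary assignment probabilities and any number of arms. A second design inflates the variance of any unrecorded attribute by at most $1+\delta$ while keeping covariate imbalance below $1/(4\delta)+O(1)$. Its leading term is a quarter of the Gram–Schmidt guarantee and is optimal even among offline designs. Both results follow from a principle that transfers covariance bounds from unconstrained linear feedback to discrete assignments. We also obtain exponential tail bounds. The designs are not known to be computable in polynomial time.

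## 1 Introduction

In A/B tests and clinical trials, a treatment is often assigned as soon as a unit arrives. The experimenter would like the groups to be similar with respect to the recorded covariates, which requires correlated assignments. Those correlations also act on prognostic attributes that the experimenter cannot see. Efron [11] measured this risk by the largest eigenvalue of the covariance matrix of the assignments.

When all units are known beforehand, Harshaw, Sävje, Spielman and Zhang [13] control both effects with one inequality. Let $X$ have rows $x_1,\dots,x_t$ of norm at most one. For $\phi\in(0,1)$, their Gram–Schmidt Walk (GSW) design draws $Z\in\{-1,1\}^t$ with

$$\operatorname{Cov}(Z)\preceq\big(\phi I+(1-\phi)XX^\top\big)^{-1}.\tag{1}$$

The error of the treatment-effect estimator is then bounded by the loss of a ridge regression of outcomes on covariates. Behind (1) is a vector-balancing statement: vectors of norm at most one admit random signs with

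$$\operatorname{Cov}\Big(\sum_{s\le t}Z_sv_s\Big)\preceq I.\tag{2}$$

The walk uses all vectors from its first step, which leaves the sequential problem open. Can (1) and (2) hold when each assignment is final before the next unit is seen?

We show that they can. Linear feedback would suffice if assignments could take arbitrary real values, but the correction it requests may exceed what a sign can deliver. We prove that discreteness costs no more than allowing an adversary to delete units from the linear problem. A covariance bound that holds for linear feedback on every subsequence therefore holds for a sequential design, with the same constant.

### 1.1 Related Work

Sequential balancing goes back to biased-coin and minimization rules [5, 11, 16]. Bhat et al. [8] optimize it under a stochastic model for the covariates. For arbitrary sequences fixed in advance, the self-balancing walk of Alweiss, Liu and Sawhney [3] and the fixed-point walk of Liu, Sah and Sawhney [15] produce signs with a variance proxy logarithmic in the horizon. Arbour et al. [4] build an experimental design on the former and recover the GSW guarantees up to logarithmic factors.

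Kulkarni, Reis and Rothvoss [14] removed the logarithm with an exponential-time rule whose partial sums are 10-subgaussian. Aden-Ali [1] obtained 3-subgaussian partial sums in linear time. These results give (2) with $100I$ and $9I$, respectively. They provide Gaussian tails, whereas ours are exponential. For experimental design the constant is decisive: multiplying (1) by nine permits nine times the variance of independent coin flips.

Our proof uses several existing ideas. The reduction of an online problem to a tree of possible inputs is from [14], and minimax duality was used for vector balancing in [10]. Our rounding procedure is a deterministic block version of the Gram–Schmidt walk of Bansal et al. [7], related to nearest-plane rounding [6] and analyzed in the manner of pipage rounding [2]. Our first feedback rule is the linear drift of [3]. The tail estimate follows the stopping argument behind the John–Nirenberg inequality [12]. The new step is to run the walk in the geometry of the dual variables, and to compare it in hindsight with feedback on the units that served as pivots.

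We establish the following results:

- A transference principle from linear feedback to sequential designs with prescribed marginals (Proposition 2.1).
- Sequential versions of (1) and (2) with no loss, together with exponential tails (Propositions 3.1 and 3.2).
- A sequential design with the optimal leading constant in the trade-off between recorded and unrecorded attributes (Proposition 3.3).

Section 2 presents the model and the principle, Section 3 derives the bounds, and Section 4 discusses computation. All proofs are in the Appendix.

## 2 Sequential Designs and Linear Feedback

We first define the assignment problem. A small example then shows why clipping a linear rule fails and what can replace it.

### 2.1 Sequential Designs

Fix integers $k,d\ge1$. A *request* is a pair $(\nu_s,V_s)$, where $\nu_s$ is a law on $\mathbb R^k$ with finite support of diameter at most 2, and $V_s$ is a $d\times k$ matrix of operator norm at most one. A *history* is a finite sequence of requests.

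A *sequential design* associates with each history of length $t$ a law of $Z=(Z_1,\dots,Z_t)$ such that:

1. $Z_s\sim\nu_s$ for every $s$;
2. $(Z_1,\dots,Z_{t-1})$ has the law associated with the first $t-1$ requests.

The design is run by drawing $Z_t$ from its conditional law given the earlier assignments. It uses neither future requests nor the horizon. We write

$$\bar Z=Z-\mathbb EZ,\qquad C=\operatorname{Cov}(Z),\qquad V=[V_1\ \cdots\ V_t].$$

In the *two-arm case*, $k=1$, $\nu_s$ is supported on $\{-1,1\}$ and $V_s=x_s$, so that $V=X^\top$. For $k$ arms, one can encode arm $j$ by $\sqrt2e_j$ and take $V_s=x_s\otimes I_k$.

As in [1, 3, 14], the requests are arbitrary but do not depend on the realized assignments. This restriction is necessary. For $d\ge2$, an adversary who sees the signs can choose each vector orthogonal to the current sum, forcing its squared norm to equal $t$.

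### 2.2 An Explicitly Solvable Three-Unit Example

Consider fair signs for the vectors $e_1$, $e_2$ and $v=(3/5,4/5)$. At $t=2$, inequality (2) forces $Z_1$ and $Z_2$ to be independent. Put $W=(Z_1,Z_2)$ and $c=-\mathbb E[Z_3W]$. Then

$$\operatorname{Cov}(W+Z_3v)=I-cv^\top-vc^\top+vv^\top.$$

The variance orthogonal to $v$ is exactly one. Hence (2) holds if and only if $c=\alpha v$ with $\alpha\ge1/2$.

**Clipping fails.** Cancelling the imbalance along $v$ would require $\mathbb E[Z_3\mid W]=-\langle v,W\rangle$, which can equal $\pm7/5$. Clipping this value to $[-1,1]$ gives $c=(2/5,3/5)$. This is not parallel to $v$, so (2) fails.

**A mixture succeeds.** For independent standard Gaussians $\xi_s$, set

$$U_1=\xi_1,\qquad U_2=\xi_2,\qquad U_3=\xi_3-\langle v,(U_1,U_2)\rangle.$$

Average the covariance of $(U_1,U_2,U_3)$ with that of $(U_1,U_2,0)$. The result has unit diagonal and $c=v/2$. It is realized by signs with $\mathbb E[Z_3\mid W]=-\langle v,W\rangle/2$.

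### 2.3 From Linear Feedback to Discrete Assignments

Given a history, choose subspaces $L_s\subseteq\mathbb R^k$ and put $L=L_1\times\dots\times L_t$. For $k=1$, this amounts to keeping or deleting each unit. Let the $\xi_s$ be independent standard Gaussian vectors on $L_s$. A *feedback scheme* specifies, for every history and every $L$, a vector $U^L=(U_1,\dots,U_t)$ of the form

$$U_s=\gamma_s\xi_s+\sum_{r<s}T_{sr}\xi_r\in L_s,\qquad\gamma_s\ge1.\tag{3}$$

The scalar $\gamma_s$ and the linear maps $T_{sr}$ may depend only on the first $s$ requests and subspaces. Write $C^L=\operatorname{Cov}(U^L)$.

**Proposition 2.1 (Transference).** *For every feedback scheme, there is a sequential design with the following properties at every history.*

*(1) Covariance. The matrix $C$ belongs to the closed convex hull of the matrices $C^L$.*

*(2) Tails. If $\sigma>0$ and $a^\top C^La\le\sigma^2$ for every $L$, then*

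$$\mathbb P\big(\langle a,\bar Z\rangle\ge r\sigma\big)\le\tfrac12e^{1-r}\qquad\text{for all }r\ge1.$$

See Appendices A.1 and A.2 for the proof.

## 3 Sharp Bounds on Balance and Robustness

Proposition 2.1 reduces the design problem to choosing a feedback scheme. We use one with constant gain and one whose gain depends on the covariates seen so far.

### 3.1 The Gram–Schmidt Guarantee Without Look-Ahead

For $\phi\in[0,1)$ and $\lambda\in[0,1+\phi)$, define

$$Q_\lambda=(1+\phi-\lambda)\big(\lambda I+(1-\phi)V^\top V\big).$$

**Proposition 3.1 (A family of ridge bounds).** *For every $\phi\in[0,1)$, there is a sequential design such that, at every history and simultaneously for all $\lambda\in(0,1+\phi)$,*

$$C\preceq Q_\lambda^{-1}.\tag{4}$$

*For $a\ne0$ and $r\ge1$, it satisfies*

$$\mathbb P\Big(|\langle a,\bar Z\rangle|\ge r\sqrt{a^\top Q_\lambda^{-1}a}\Big)\le e^{1-r}.$$

*Moreover,*

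$$C\preceq\frac4{(1+\phi)^2}I,\qquad\operatorname{Cov}(VZ)\preceq\frac1{1-\phi^2}I.\tag{5}$$

See Appendix A.3 for the proof.

For $\phi>0$, taking $\lambda=\phi$ gives exactly (1). Both constants in (5) are strictly smaller than the constants $1/\phi$ and $1/(1-\phi)$ that follow from (1).

To state the statistical consequence, consider two arms with fixed potential outcomes $y_s^+,y_s^-$ and probabilities $p_s=\mathbb P(Z_s=1)\in(0,1)$. The average effect and its Horvitz–Thompson estimator are

$$\tau=\frac1t\sum_s(y_s^+-y_s^-),\qquad
\hat\tau=\frac1t\sum_s\Big(\frac{y_s^+\mathbf 1\{Z_s=1\}}{p_s}-\frac{y_s^-\mathbf 1\{Z_s=-1\}}{1-p_s}\Big).$$

Set $\tilde y_s=y_s^+/(2p_s)+y_s^-/(2(1-p_s))$.

**Proposition 3.2 (Vector balancing and estimation).**

*(1) Optimal online balancing. There is a sequential rule drawing fair signs such that, for every sequence with $\|v_s\|\le1$ and every $t$, the sum $W_t=\sum_{s\le t}Z_sv_s$ satisfies*

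$$\mathbb E[W_tW_t^\top]\preceq I,\qquad\mathbb P\big(|\langle\theta,W_t\rangle|\ge r\big)\le e^{1-r}$$

*for all unit vectors $\theta$ and all $r\ge1$. No smaller multiple of $I$ is possible, even offline.*

*(2) Ridge-loss bound. For $\phi\in(0,1)$, the design of Proposition 3.1 makes $\hat\tau$ unbiased at every sample size $t$, and*

$$\mathbb E(\hat\tau-\tau)^2\le\frac1{t^2}\min_{\beta\in\mathbb R^d}\Big\{\frac{\|\tilde y-X\beta\|^2}{\phi}+\frac{\|\beta\|^2}{1-\phi}\Big\}.$$

See Appendix A.4 for the proof.

### 3.2 The Price of Protecting an Unrecorded Attribute

In the two-arm case, say that a design has *guarantee $(1+\delta,B)$* if, for every history,

$$C\preceq(1+\delta)I,\qquad\operatorname{Cov}(X^\top Z)\preceq BI.$$

The first inequality protects every unrecorded attribute $a\in\mathbb R^t$. The variance of its imbalance $\langle a,Z\rangle$ is at most $1+\delta$ times its value under independent fair coins. Inequality (1) gives $B=1/\delta+1$.

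**Proposition 3.3 (Optimal leading constant).** *For every $\delta\in(0,1)$, there is a sequential two-arm design with guarantee $(1+\delta,B)$, where*

$$B=\frac{(1+\delta)^2}{4\delta(1-\delta)}=\frac1{4\delta}+\frac34+\frac{\delta}{1-\delta}.$$

*Conversely, any design with fair signs and guarantee $(1+\delta,B)$ has $B\ge\frac1{4\delta}+\frac12$, even if it sees all units in advance.*

See Appendix A.5 for the proof.

**The value of knowing the future.** As $\delta\to0$, the best worst-case imbalance diverges. Advance knowledge of the units can reduce it by at most $1/4+O(\delta)$. Table 1 compares the bounds.

**Table 1. Guaranteed imbalance $B$ at variance inflation $1+\delta$.** The last column includes the bound $B\ge1$ given by a single unit.

| $\delta$ | GSW bound (1), offline | Bound (5), sequential | Proposition 3.3, sequential | Lower bound, any design |
|---|---|---|---|---|
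| 0.01 | 101.00 | 50.63 | 25.76 | 25.50 |
| 0.10 | 11.00 | 5.63 | 3.36 | 3.00 |
| 0.25 | 5.00 | 2.65 | 2.08 | 1.50 |
| 1 | 2.00 | 1.21 | – | 1.00 |
| 3 | 1.33 | 1.00 | – | 1.00 |

## 4 Computation on Scenario Trees

The designs above are obtained by compactness. The argument becomes algorithmic when the possible inputs are listed in advance. We state this for vector balancing, which also covers (1) through the vectors $v_s=(\sqrt\phi\,e_s,\sqrt{1-\phi}\,x_s)$.

A *scenario tree* is a finite set of nonempty histories that is closed under taking nonempty prefixes.

**Proposition 4.1 (Finite computation).** *Consider fair signs and vectors in the unit ball of $\mathbb R^d$, and let $\varepsilon\in(0,1)$.*

*(1) On a scenario tree with $m$ histories, a design satisfying $\mathbb E[W_tW_t^\top]\preceq(1+\varepsilon)I$ can be computed with $\operatorname{poly}(m,d,1/\varepsilon)$ arithmetic operations and eigendecompositions.*

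*(2) For arbitrary sequences of length at most $n$, the bound $(1+6\varepsilon)I$ is attainable with $\exp(O(nd\log(3n/\varepsilon)))$ such operations.*

See Appendix A.6 for the proof.

If the sequence is known, the tree is a path. Part (1) then gives a polynomial-time design that controls every interim sum. In the fully online case the running time is exponential, as in [14].

## 5 Conclusion

Sequential arrival does not weaken the Gram–Schmidt covariance guarantee. It also leaves unchanged the leading term of the best trade-off between recorded and unrecorded attributes. Two questions remain open: whether the constant one can be approached online in polynomial time, and whether our exponential tails can be strengthened to the 1-subgaussian tails available offline [13].

## A Proofs

### A.1 A Rounding Lemma

Let $\nu_1,\dots,\nu_m$ be laws on $\mathbb R^k$, each with finite support of diameter at most 2. A *state* is a tuple $q=(q_1,\dots,q_m)$, where $q_i$ is a probability measure on $\operatorname{supp}\nu_i$. Let $\mu(q)\in\mathbb R^{km}$ have blocks $\operatorname{mean}(q_i)-\operatorname{mean}(\nu_i)$.

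A *selection* $z$ is a state consisting of point masses, and we write $\bar z=\mu(z)$. A *triangular vector* on $L=L_1\times\dots\times L_m$ is any vector $U=T\xi$ of the form (3).

**Lemma A.1 (Rounding against a hindsight subspace).** *Let $\ell$ be an affine function of the state with $\ell(\nu)=0$. Let $M_0$ be a quadratic form on $\mathbb R^{km}$, of any signature. Consider finitely many triples $(w_j,a_j,c_j)$ with $w_j\ge0$, $a_j\in\mathbb R^{km}$ and $c_j>0$.*

*There exist a selection $z$, a product subspace $L$ and an index set $J$ such that $\langle a_j,\bar z\rangle<c_j$ for $j\notin J$, and*

$$\ell(z)+M_0(\bar z)+\sum_{j\in J}w_j\big(\langle a_j,\bar z\rangle-c_j\big)^2
\le\mathbb E\Big[M_0(U)+\sum_{j\in J}w_j\langle a_j,U\rangle^2\Big]\tag{6}$$

*for every triangular vector $U$ on $L$.*

*Proof.* Start from $q=\nu$ and $J=\emptyset$. For the current $q$ and $J$, define

$$F(q)=\ell(q)+M_0(\mu(q))+\sum_{j\in J}w_j\big(\langle a_j,\mu(q)\rangle-c_j\big)^2,$$

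$$M(x)=M_0(x)+\sum_{j\in J}w_j\langle a_j,x\rangle^2.$$

Initially $F=0$. We maintain $\langle a_j,\mu(q)\rangle<c_j$ for $j\notin J$. Let $D_i(q)$ be the span of the differences of points of $\operatorname{supp}q_i$, and let $D(q)=\prod_iD_i(q)$.

**Moves.** Take a nonzero $x\in D(q)$. For each $i$, choose a signed measure $\dot q_i$ on $\operatorname{supp}q_i$ with total mass zero and first moment $x_i$, taking $\dot q_i=0$ when $x_i=0$. Then $\mu(q+s\dot q)=\mu(q)+sx$. Thus $F(q+s\dot q)$ is a polynomial in $s$ of degree at most two, with $s^2$ coefficient $M(x)$.

Consider the values of $s$ for which $q+s\dot q$ is a state and $\langle a_j,\mu(q)+sx\rangle\le c_j$ for all $j\notin J$. They form a compact interval with zero in its interior. A *move along $x$* goes to one of its endpoints, and then adds to $J$ every index whose threshold $c_j$ has been reached. These additions leave the value of $F$ unchanged.

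Every move removes an atom or enlarges $J$, so only finitely many moves can occur. The spaces $D_i(q)$ can only shrink, and the form $M$ can only increase.

**Stage 0.** While some $x\in D(q)$ has $M(x)<0$, move along it. By concavity, we can choose an endpoint at which $F$ does not increase. When this stage ends, $F\le0$ and $M$ is nonnegative on the current space $D^\circ=D(q)$. It stays nonnegative on $D^\circ$ from then on.

**Stage $i$, for $i=1,\dots,m$.** Let $L_i$ be the space $D_i(q)$ at the start of this stage. For $y\in L_i$, use the current $q$ and $M$ to define

$$H(y)=\min\big\{M(x):\ x_l=0\ (l<i),\ \ x_i=y,\ \ x_l\in D_l(q)\ (l>i)\big\}.\tag{7}$$

All these vectors lie in $D^\circ$. The minimum is therefore attained, and $H$ is a nonnegative quadratic form on $L_i$. We identify it with its symmetric operator.

Let $R$ be the covariance of $q_i$, viewed as an operator on $L_i$. A random variable with values in an interval of length 2 has variance at most one, so $R\preceq I$. Put

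$$\Psi=F-\operatorname{tr}\big(H(I-R)\big).$$

While $q_i$ is not a point mass, take a nonzero $y\in D_i(q)$ and move along a minimizer $x$ in (7). Along this move the second moment of $q_i$ is affine in $s$, and its mean changes by $sy$. The $s^2$ coefficient of $R$ is therefore $-yy^\top$.

With $H$ held fixed, the $s^2$ coefficient of $\Psi$ is $M(x)-H(y)=0$. We can thus choose an endpoint at which $\Psi$ does not increase.

After the move, $M$ is no smaller and the feasible set in (7) is no larger. The updated form $H'$ satisfies $H'\succeq H$. Updating it changes $\Psi$ by $-\operatorname{tr}((H'-H)(I-R))\le0$.

At the start of the stage, $\Psi\le F$. At its end, $R=0$ and $\Psi=F-\operatorname{tr}H_i$, where $H_i$ is the last value of $H$. Hence the stage increases $F$ by at most $\operatorname{tr}H_i$. Earlier blocks do not move, so after stage $m$ we have a selection $z$ with

$$F(z)\le\sum_i\operatorname{tr}H_i.\tag{8}$$

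**Comparison in hindsight.** Let $L=\prod_iL_i\subseteq D^\circ$, and let $J$ and $M$ have their final values. Take a triangular vector $U=T\xi$ on $L$. For $y\in L_i$, let $\iota_iy$ have block $i$ equal to $y$ and all other blocks zero.

The vector $x=\gamma_i^{-1}T\iota_iy$ vanishes before block $i$, equals $y$ there, and has $x_l\in L_l$ for $l>i$. Since supports only shrink, each such $L_l$ is contained in the space $D_l(q)$ at the end of stage $i$. So $x$ was feasible in (7) at that time.

The form $M$ has only increased since then and is nonnegative on $L$. As $\gamma_i\ge1$,

$$H_i(y)\le M(x)\le M(T\iota_iy).$$

Sum over an orthonormal basis of each $L_i$. This gives $\sum_i\operatorname{tr}H_i\le\mathbb E\,M(T\xi)$, and (8) yields (6). ∎

### A.2 Proof of Proposition 2.1

Put $\psi(s)=s_+^2-2s_+$, where $s_+=\max(s,0)$. With each history we associate three families of *tests*, which are functions of its assignments:

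- **(T1)** $\pm\big(\mathbf 1\{z_s=y\}-\nu_s(\{y\})\big)$, for each $s$ and each atom $y$ of $\nu_s$.
- **(T2)** $M(\bar z)-\sup_L\mathbb E\,M(U^L)$, for each quadratic form $M$ for which the supremum is finite.
- **(T3)** $\psi(\langle a,\bar z\rangle-b)$, for each $b>-1$ and each $a$ with $\sup_La^\top C^La\le1$.

We construct a sequential design under which every test has nonpositive expectation.

**Finite trees.** Fix a scenario tree, and number its histories so that prefixes come first. Give each history one block, carrying the law in its last request. A selection then determines assignments along every history of the tree.

Take a finite nonnegative combination of tests, and apply Lemma A.1 as follows. The weighted (T1) terms form $\ell$. The weighted quadratic forms in (T2) sum to $M_0$. A (T3) term with weight $w_j$ gives the triple $(w_j,a_j,b_j+1)$. Vectors and forms are extended by zero outside their history.

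Let $z,L,J$ be given by the lemma. Run the feedback scheme down the tree with the subspaces $L_i$, using one independent Gaussian vector per block. This is well defined because the coefficients in (3) depend only on prefixes. It produces a triangular vector $U$ on $L$ whose restriction to each history has the law prescribed by the scheme.

The right side of (6) is therefore at most the weighted sum of the suprema in (T2), plus $\sum_{j\in J}w_j$. Write $s_j=\langle a_j,\bar z\rangle-b_j$. We obtain

$$\big(\text{weighted (T1) and (T2) terms at }z\big)+\sum_{j\in J}w_j(s_j^2-2s_j)\le0.$$

For $j\in J$, we have $\psi(s_j)\le s_j^2-2s_j$. For $j\notin J$, we have $s_j<1$ and hence $\psi(s_j)\le0$. The whole combination of tests is thus nonpositive at $z$.

There are finitely many selections. By the minimax theorem, any finite set of tests therefore admits a random selection under which all of them have nonpositive expectation. The laws it induces along histories are consistent under taking prefixes.

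**All histories.** For each history, consider the simplex of laws on $\prod_s\operatorname{supp}\nu_s$. The product of these simplices over all histories is compact by Tychonoff's theorem.

Each consistency condition and each test inequality defines a closed subset of this product. Finitely many such conditions involve only a finite scenario tree, so they can be met together. By compactness, all of them can be met together. The tests (T1) give the required marginals, so the resulting family is a sequential design.

**Covariance.** By (T2), $\operatorname{tr}(MC)\le\sup_L\operatorname{tr}(MC^L)$ for every symmetric matrix $M$. Part (1) follows from the separating hyperplane theorem.

**Tails.** Let $Y=\langle a,\bar Z\rangle/\sigma$, so that $\mathbb EY=0$ and $\mathbb EY^2\le1$. The function $g(b)=\mathbb E(Y-b)_+^2$ is continuously differentiable. For $b>-1$, the tests (T3) give

$$g'(b)=-2\,\mathbb E(Y-b)_+\le-g(b).$$

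Since $g(-1)\le\mathbb E(Y+1)^2\le2$, we get $g(b)\le2e^{-(b+1)}$ for $b\ge-1$. For $r\ge1$, Markov's inequality gives

$$\mathbb P(Y\ge r)\le\tfrac14g(r-2)\le\tfrac12e^{1-r}.\qquad∎$$

### A.3 Proof of Proposition 3.1

Let $\kappa=1-\phi$, and let $P_s$ be the orthogonal projection onto $L_s$. Use the feedback scheme

$$U_s=\xi_s-\kappa g_s,\qquad g_s=P_sV_s^\top\sum_{r<s}V_rU_r.$$

Since $U_s\in L_s$ and $\|V_s\|\le1$, expanding the square gives

$$\|VU\|^2=2\langle g,U\rangle+\sum_s\|V_sU_s\|^2\le2\langle g,U\rangle+\|U\|^2.$$

Fix $\lambda\in[0,1+\phi)$ and set $\alpha=1+\phi-\lambda>0$. Then $2-\alpha-\kappa=\lambda$. For every value of $\xi=U+\kappa g$,

$$\begin{aligned}
\|\xi\|^2&\ge2\alpha\langle\xi,U\rangle-\alpha^2\|U\|^2\\
&=\alpha\big((2-\alpha)\|U\|^2+2\kappa\langle g,U\rangle\big)\\
&\ge\alpha\big(\lambda\|U\|^2+\kappa\|VU\|^2\big)=U^\top Q_\lambda U.
\end{aligned}\tag{9}$$

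For $\lambda>0$, Cauchy–Schwarz now gives $\langle a,U\rangle^2\le(a^\top Q_\lambda^{-1}a)\|\xi\|^2$. The quantity $\langle a,U\rangle$ is a linear form in the standard Gaussian vector $\xi$, so its variance is the squared norm of that form. Hence $C^L\preceq Q_\lambda^{-1}$ for every $L$.

For $\lambda=0$, inequality (9) reads $(1-\phi^2)\|VU\|^2\le\|\xi\|^2$. The same reasoning gives

$$VC^LV^\top\preceq(1-\phi^2)^{-1}I.\tag{10}$$

These inequalities define closed convex sets of matrices. Proposition 2.1 therefore gives (4) and the second bound in (5). Applying its tail estimate to $a$ and $-a$ gives the stated tail bound. Finally, $\lambda=(1+\phi)/2$ yields $Q_\lambda\succeq\frac14(1+\phi)^2I$, which gives the first bound in (5). ∎

### A.4 Proof of Proposition 3.2

For part (1), take $\phi=0$ and $V_s=v_s$. The covariance bound is (5). By (10), Proposition 2.1(2) applies with $a=\pm V^\top\theta$ and $\sigma=1$. A single unit vector with a fair sign has variance one in its own direction, which proves optimality.

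For part (2), direct substitution gives $\hat\tau-\tau=\langle\tilde y,\bar Z\rangle/t$. The estimator is thus unbiased. By (4) with $\lambda=\phi$, its variance is at most

$$t^{-2}\,\tilde y^\top\big(\phi I+(1-\phi)XX^\top\big)^{-1}\tilde y.$$

For a matrix $A$ of full row rank, $\tilde y^\top(AA^\top)^{-1}\tilde y=\min\{\|w\|^2:Aw=\tilde y\}$. Taking $A=[\sqrt\phi\,I\ \ \sqrt{1-\phi}\,X]$ gives the ridge expression. ∎

### A.5 Proof of Proposition 3.3

**The scheme.** Put $\eta=\delta/(1+\delta)<1/2$. A deleted unit receives $U_s=0$ and is otherwise ignored, so we index only the retained units.

Start from $S_0=0\in\mathbb R^d$ and $K_0=0\in\mathbb R^{d\times d}$. We maintain $0\preceq K_s\preceq I/2$. At step $s$, abbreviate $y=\sqrt\eta\,x_s$ and $K=K_{s-1}$, and define

$$\pi_s=1-y^\top(I-K)^{-1}y\ \ge\ 1-2\eta,$$

$$G_s=\sqrt{\pi_s}\,\xi_s-y^\top(I-K)^{-1}S_{s-1},\qquad S_s=S_{s-1}+G_sy.$$

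The eigenvalues of $K^+=K+yy^\top$ lie in $[0,1)$. Obtain $K_s$ from $K^+$ by replacing each eigenvalue $u$ with $\min(u,1-u)$. Then $0\preceq K_s\preceq I/2$, and

$$K_s-K_s^2=K^+-(K^+)^2,\qquad\big\|(I-K_s)^{-1}(I-K^+)\big\|\le1.\tag{11}$$

Finally, set $U_s=G_s/\sqrt{1-2\eta}$. This has the form (3), because $\pi_s\ge1-2\eta$.

**Recorded covariates.** We show by induction that $\operatorname{Cov}(S_s)=K_s-K_s^2$. If this holds at step $s-1$, then

$$\operatorname{Cov}(S_{s-1},G_s)=-Ky,\qquad
\operatorname{Var}(G_s)=\pi_s+y^\top K(I-K)^{-1}y=1-\|y\|^2.$$

Consequently,

$$\operatorname{Cov}(S_s)=K-K^2-Kyy^\top-yy^\top K+(1-\|y\|^2)yy^\top=K^+-(K^+)^2,$$

and (11) completes the induction. In particular $\operatorname{Cov}(S_s)\preceq I/4$, so

$$X^\top C^LX\preceq\frac1{4\eta(1-2\eta)}I=\frac{(1+\delta)^2}{4\delta(1-\delta)}I.\tag{12}$$

**Unrecorded attributes.** Fix real numbers $a_s$, and put

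$$Y_s=\sum_{r\le s}a_rG_r,\qquad c_s=(I-K_s)^{-1}\operatorname{Cov}(S_s,Y_s).$$

Then $\operatorname{Cov}(G_s,Y_{s-1})=-y^\top c_{s-1}$. Using the moments computed above, we obtain

$$\operatorname{Var}(Y_s)+\|c_{s-1}+a_sy\|^2=\operatorname{Var}(Y_{s-1})+\|c_{s-1}\|^2+a_s^2$$

and

$$\begin{aligned}
\operatorname{Cov}(S_s,Y_s)&=(I-K)c_{s-1}-yy^\top c_{s-1}-a_sKy+a_s(1-\|y\|^2)y\\
&=(I-K^+)(c_{s-1}+a_sy).
\end{aligned}$$

By (11), $\|c_s\|\le\|c_{s-1}+a_sy\|$. Induction gives $\operatorname{Var}(Y_s)+\|c_s\|^2\le\sum_{r\le s}a_r^2$, so $\operatorname{Cov}(G)\preceq I$. Since $\operatorname{Var}(G_s)\ge1-\eta=1/(1+\delta)$, it follows that

$$C^L\preceq(1+\delta)\operatorname{diag}(C^L).\tag{13}$$

This remains true after restoring the zero rows and columns of the deleted units.

Conditions (12) and (13) are closed and convex in the covariance matrix. By Proposition 2.1, they hold for the covariance $C$ of a sequential design. Signs have variance at most one, so $C\preceq(1+\delta)I$.

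**Lower bound.** Take $t$ units with the same unit covariate vector. For fair signs, $\operatorname{tr}C=t$. If $C\preceq(1+\delta)I$, the least eigenvalue of $C$ is at least $t-(t-1)(1+\delta)$. Hence

$$B\ge\mathbf 1^\top C\mathbf 1\ge t(1+\delta-t\delta)=\frac{(1+\delta)^2}{4\delta}-\delta\Big(t-\frac{1+\delta}{2\delta}\Big)^2.$$

Choosing an integer $t$ nearest to $(1+\delta)/(2\delta)$ gives $B\ge\frac1{4\delta}+\frac12$. ∎

### A.6 Proof of Proposition 4.1

We use Blackwell's approachability iteration [9]. For a selection $z$, let $W_h(z)$ be the signed sum along history $h$, and define

$$g(z)=\big(W_h(z)W_h(z)^\top-I\big)_h.$$

In the Frobenius norm, $\|g(z)\|^2\le D:=m(m^4+d)$.

Given positive semidefinite matrices $A=(A_h)_h$, apply Lemma A.1 with $M_0(z)=\sum_hW_h(z)^\top A_hW_h(z)$, with $\ell=0$ and with no thresholds. By (10) at $\phi=0$, the resulting selection satisfies $\langle A,g(z)\rangle\le0$. It is found in at most $m$ moves, each requiring one least-squares solve.

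Set $G_0=0$. At round $r$, let $A$ be the blockwise positive part $(G_{r-1})_+$, compute such a selection $z^r$, and put $G_r=G_{r-1}+g(z^r)$. The norm of the positive part is the distance to the negative semidefinite cone. Therefore

$$\|(G_r)_+\|^2\le\|A+g(z^r)\|^2\le\|(G_{r-1})_+\|^2+D.$$

After $R=\lceil D/\varepsilon^2\rceil$ rounds, every block of $G_R/R$ is at most $\varepsilon I$. Choose one of $z^1,\dots,z^R$ uniformly, and multiply all its entries by one independent fair sign. This proves part (1).

For part (2), take an $(\varepsilon/n)$-net of the unit ball with at most $(3n/\varepsilon)^d$ points. Apply part (1) to the tree of all net sequences of length at most $n$, and replace each arriving vector by a nearest net point. This changes every partial sum by at most $\varepsilon$ in norm. The variance in any unit direction is thus at most $(\sqrt{1+\varepsilon}+\varepsilon)^2\le1+6\varepsilon$. ∎
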